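\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\unit}{\mathbf{e}}
\DeclareMathOperator{\lin}{lin}

\begin{document}

\title[Optimality Gaps for Lipschitz MINLPs]{Closing the Optimality Gap for
MINLPs with Black-Box Lipschitz Equations: A Transversality Theorem and Its
Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider mixed-integer problems whose nonlinear equations are known only
through function evaluations and Lipschitz constants. Successive linear
relaxation yields lower bounds and approximately feasible points for these
problems. Gr\"ubel et al.\ (2023) left open how to obtain upper bounds and a
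termination criterion based on the optimality gap. We study how much
regularity this requires. First, we prove a transversality theorem for
Lipschitz functions whose directional derivatives approximate them with some
H\"older order, however small. It holds in every dimension, allows kinks,
and implies that a derivative-free method closes the gap for almost every
affine perturbation. Second, we show that continuous differentiability does
not suffice. For every distribution of bounded smooth perturbations, there
are three $C^1$ equations in five variables that, with probability $0.99$,
have a solution whose existence no finite set of evaluations proves. Both
results rest on the geometry of Kakeya and Nikodym sets. Finally, we show
that no algorithm closes the gap on all instances for which finitely many
evaluations suffice, even if there are only two nonlinear equations.
\end{abstract}

\keywords{Mixed-Integer Nonlinear Optimization, Global Optimization,
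Lipschitz Optimization, Transversality, Nikodym Sets}

\maketitle

\section{Introduction}

A global method for mixed-integer nonlinear optimization problems (MINLPs)
should end with a lower and an upper bound that are close to each other. The
two bounds have different sources. A lower bound comes from a relaxation. An
upper bound requires a proof that some point is exactly feasible. A point
that violates the constraints only slightly is no substitute, since it may be
far away from every feasible point; see, e.g., \cite{Beck}.

This difference matters most for equations that are given by a simulation
code, a differential equation, or a lower-level problem. Schmidt, Sirvent,
and Wollner \cite{SSW19,SSW22} and Gr\"ubel, Krug, Schmidt, and Wollner
\cite{GKSW} treat such equations as Lipschitz continuous black boxes. Their
methods compute lower bounds and stop at an approximately feasible point. The
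conclusion of \cite{GKSW} proposes upper bounds and gap-based termination as
a topic for future research. Some instances must be excluded, because a
solution at which two graphs merely touch can vanish under an invisible
change of the functions. For smooth problems, such instances are exceptional.
The question is whether they are also exceptional for Lipschitz problems.

Our contributions are the following. After defining the problem in
Section~\ref{sec:problem}, we add an existence test to the relaxation method
in Section~\ref{sec:algorithm}. The resulting method closes the gap for
almost every affine perturbation of the black boxes, provided that these are
directionally differentiable with some H\"older order at an optimal solution
(Theorem~\ref{thm:termination}). The method needs to know neither the
derivatives nor the order. The reason is the transversality theorem proved in
Section~\ref{sec:transversality}. In Section~\ref{sec:limits}, we show that
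the H\"older order cannot be dropped. For continuously differentiable black
boxes, every correct solver can fail on nearly all perturbations, and no
other distribution of bounded smooth perturbations repairs this
(Theorem~\ref{thm:counter}). We also show that some instances must be
excluded for reasons of computability alone (Theorem~\ref{thm:undecidable}).
Section~\ref{sec:applications} returns to the two applications of
\cite{GKSW}.

Our existence test is a derivative-free form of Moore's test \cite{Moore}.
Tests of this kind give upper bounds for smooth equality-constrained problems
\cite{Kearfott}, and these bounds converge under a constraint qualification
\cite{FKS}. Certified Lipschitz optimization \cite{BCG,Zhao} concerns known
feasible sets, for which the issue does not arise. Genericity of constraint
qualifications is classically derived from Sard's theorem \cite{Sard,SR} or
from its semialgebraic versions \cite{Ioffe}. If only right-hand sides are
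perturbed, the number of derivatives needed grows with the number of degrees
of freedom \cite{Whitney}. For affine perturbations and $C^2$ functions, a
dimension count suffices. Our theorem needs neither second derivatives nor
algebraic structure. Its proof combines a dimension reduction in the spirit
of Federer \cite{Federer} with a variant of C\'ordoba's $L^2$ argument for
Kakeya sets \cite{Cordoba}, in which averaging over many scales removes the
usual logarithmic loss.

The closest predecessor of Theorem~\ref{thm:counter} is Kaufman's singular
$C^1$ map from a cube onto a square \cite{Kaufman}, which concerns right-hand
sides only. To defeat all slopes at once, we combine his nested boxes with
the Venetian-blind construction of Davies and Falconer
\cite{Davies,Falconer}. Finally, Franek and Kr\v{c}\'al \cite{FK} prove that
robust solvability of systems of equations is undecidable; see also
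\cite{FRZ}. There, every equation may depend on all variables, and the case
of two equations is decidable. Theorem~\ref{thm:undecidable} exploits that
each black box sees only its own arguments.

\section{Problem Definition}
\label{sec:problem}

As in \cite{GKSW}, we study
\begin{equation}
  \label{eq:problem}
  v(f) := \min\{c^\top x \colon x \in X,\ f_i(x_{I_i}) = x_{r_i}
  \text{ for } i \in [p]\}.
\end{equation}
Here, $X = \{x \in \R^n \times \Z^m \colon Ax \ge b,\
\underline{x} \le x \le \bar{x}\}$, all linear data are rational,
$I_i \subset [n]$ has $l_i \ge 1$ elements, and $r_i \in [n] \setminus I_i$.
Index sets of different constraints may overlap. We set $v(f) = \infty$ if
the problem is infeasible. Fixing the integer variables splits $X$ into
finitely many rational polytopes, whose faces we call the \emph{faces
of~$X$}. Throughout, $\norm{\cdot}$ is the largest absolute entry of a vector
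or matrix.

The functions $f_i$ are \emph{admissible} if they are Lipschitz continuous
with given rational constants $L_i$ on the bounding boxes $B_i$ of $x_{I_i}$.
We extend $f_i$ to $\R^{l_i}$ by composing it with the coordinatewise
projection onto $B_i$.

A \emph{solver} is an algorithm that receives the linear data and the
constants $L_i$ and that may evaluate $f_i$ at rational points of $B_i$. It
is \emph{correct} if the bounds it reports on $v(f)$ are valid for every
admissible input. Our positive result uses approximate values only, and our
negative results allow exact ones. A finite set of rational points
\emph{proves feasibility} for $f$ if $v(f') < \infty$ for all admissible $f'$
that agree with $f$ on this set. If there is no such set, then no correct
solver ever reports a finite upper bound.

For $\pi = (a_i, t_i)_{i \in [p]}$ with $a_i \in \R^{l_i}$ and $t_i \in \R$,
we define
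\[
  f_i^\pi(y) := f_i(y) + a_i^\top y + t_i,
  \qquad
  G_i^\pi(x) := f_i^\pi(x_{I_i}) - x_{r_i},
  \qquad
  G := G^0.
\]
This perturbation changes neither $X$ nor the sparsity pattern.

We call $x \in X$ a \emph{H\"older point} if there are positively homogeneous
functions $\psi_i$ and an integer $N \ge 1$ such that
\begin{equation}
  \label{eq:hoelder}
  |f_i(x_{I_i} + e) - f_i(x_{I_i}) - \psi_i(e)| \le N \norm{e}^{1 + 1/N}
  \quad \text{for } \norm{e} \le 1,\ i \in [p].
\end{equation}
Then $\psi_i$ is the directional derivative of $f_i$ at $x_{I_i}$, and it is
Lipschitz continuous. Conditions of this type are familiar from nonsmooth
Newton methods \cite{QiSun}. Condition~\eqref{eq:hoelder} persists if $N$ is
increased and is not affected by $\pi$. It holds everywhere for functions
with H\"older continuous gradients. It also holds everywhere for
semialgebraic Lipschitz functions, since a semialgebraic function of
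$\rho > 0$ that is $o(\rho)$ is $O(\rho^{1+\alpha})$ for some $\alpha > 0$.
Moreover, it is preserved under composition.

\section{The Algorithm}
\label{sec:algorithm}

The method solves master problems to get lower bounds. It then uses the same
relaxations to prove that small parallelotopes contain feasible points.

\subsection{Construction of the Lower Bounds}

In iteration $k$, we partition $B_i$ into rational boxes of radius at most
$2^{-k}$. At the center of each box, we compute a value $\hat{f}$ of $f_i$
with error at most $2^{-k}$. Let $\Omega_i^k$ be the union of the products of
these boxes with the intervals $\hat{f} \pm (L_i + 1) 2^{-k}$. The master
problem is
\[
  \underline{v}^k := \min\{c^\top x \colon x \in X,\
  (x_{I_i}, x_{r_i}) \in \Omega_i^k \text{ for } i \in [p]\}.
\]
It is a mixed-integer linear problem (MILP) as in \cite[Lemma~3.2]{GKSW}.

\begin{lemma}
  \label{lem:lower}
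  We have $\underline{v}^k \le v(f)$ and $\underline{v}^k \to v(f)$. If
  $v(f) = \infty$, the master problem is infeasible for all large $k$.
\end{lemma}
\begin{proof}
  The set $\Omega_i^k$ contains the graph of $f_i$ over $B_i$, and its points
  violate the $i$th equation by at most $2(L_i + 1)2^{-k}$. Thus, every
  accumulation point of master solutions in the compact set $X$ is feasible.
\end{proof}

\subsection{Construction of the Upper Bounds}

A \emph{candidate} is a pair $(\phi, H)$ of a rational affine map
$\phi \colon [-1,1]^p \to X$ and an invertible rational $p \times p$ matrix
$H$. We fix a computable enumeration of all candidates. A candidate is an
\emph{enclosure} for $f$ if
\begin{equation}
  \label{eq:enclosure}
  \norm{H G(\phi(u)) - u} < 1 \quad \text{for all } u \in [-1,1]^p.
\end{equation}
It \emph{passes test $k$} if
$\norm{H (y_i - \phi(u)_{r_i})_{i \in [p]} - u} \le 1$ for all
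$u \in [-1,1]^p$ and all $y \in \R^p$ with
$(\phi(u)_{I_i}, y_i) \in \Omega_i^k$ for $i \in [p]$. This can be checked by
solving $2p$ MILPs.

\begin{lemma}
  \label{lem:upper}
  If $(\phi, H)$ passes some test, the image of $\phi$ contains a feasible
  point of~\eqref{eq:problem}. Every enclosure passes test $k$ for all
  large $k$.
\end{lemma}
\begin{proof}
  If a test is passed, then $u \mapsto u - H G(\phi(u))$ maps $[-1,1]^p$ into
  itself. Brouwer's theorem gives a fixed point $u$, and $G(\phi(u)) = 0$
  because $H$ is invertible. The second claim holds because the left-hand
  side of~\eqref{eq:enclosure} attains its maximum and because
  $|y_i - f_i(\phi(u)_{I_i})| \le 2(L_i + 1)2^{-k}$.
\end{proof}

\subsection{Formal Statement of the Algorithm}

The method is given in Algorithm~\ref{alg}. It is a correct solver by the
last two lemmas.

\begin{algorithm}
  \caption{Successive Linear Relaxation with Gap-Based Termination}
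  \label{alg}
  \begin{algorithmic}[1]
    \REQUIRE Problem~\eqref{eq:problem} and $\eps > 0$.
    \STATE Set $\bar{v} \leftarrow \infty$.
    \FOR{$k = 1, 2, \dotsc$}
    \STATE Solve the master problem. If it is infeasible, return
    ``infeasible''.
    \STATE For each of the first $k$ candidates that passes test $k$, set
    $\bar{v} \leftarrow \min\{\bar{v}, \max_u c^\top \phi(u)\}$.
    \STATE If $\bar{v} - \underline{v}^k \le \eps$, return both bounds and
    the map $\phi$ that gave $\bar{v}$.
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

\begin{theorem}
  \label{thm:termination}
  Let $X$ and Lipschitz continuous $f_i$ be given. For Lebesgue almost every
  $\pi$, the following holds for all $c$ and all $\eps > 0$. If the problem
  for $f^\pi$ is infeasible or has an optimal solution that is a H\"older
  point, then Algorithm~\ref{alg}, applied to $f^\pi$ with any valid
  Lipschitz constants, terminates.
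\end{theorem}
\begin{proof}
  Lemma~\ref{lem:lower} covers the infeasible case. Otherwise,
  Theorem~\ref{thm:transversality} below gives enclosures arbitrarily close
  to the optimal solution. By Lemmas~\ref{lem:lower} and~\ref{lem:upper},
  both bounds then converge to $v(f^\pi)$.
\end{proof}

\section{A Transversality Theorem for Lipschitz Functions}
\label{sec:transversality}

\begin{theorem}
  \label{thm:transversality}
  Let all $f_i$ be Lipschitz continuous. For almost every $\pi$, each
  neighborhood of each H\"older point $x$ with $G^\pi(x) = 0$ contains the
  image of an enclosure for $f^\pi$.
\end{theorem}

The idea is to tilt the graphs around a degenerate solution. This keeps the
solution and usually makes it nondegenerate. The difficulty is that the pivot
of the tilt depends on $\pi$ in an uncontrolled way. Hence, tilting could map
a large set of bad parameters into a tiny set of good ones. We first identify
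the directions in which the equations can be solved and then exclude such a
compression.

We use two classical results. Rado's theorem \cite{Rado} states that subsets
$R_1, \dots, R_q$ of a finite-dimensional vector space have linearly
independent representatives if any $k$ of them span a space of dimension at
least $k$. The Remez inequality \cite{BG} states that
\begin{equation}
  \label{eq:remez}
  \sup_B |D| \le (4l |B| / |E|)^p \sup_E |D|
\end{equation}
for a convex body $B \subset \R^l$, a subset $E$ of positive measure $|E|$,
and a polynomial $D$ of degree at most $p$.

\subsection{Directions without Kinks}

We fix a face $\Phi$ of $X$ and let $V$ be the linear space parallel to it.
For $S \subseteq [p]$, let $\Pi_S$ be the projection onto the coordinates in
$\bigcup_{i \in S} (I_i \cup \{r_i\})$. For a positively homogeneous function
$\psi$, the set
\[
  \lin \psi := \{e \colon \psi(u + e) = \psi(u) + \psi(e)
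  \text{ for all } u\}
\]
is a subspace on which $\psi$ is linear. For a H\"older point $x \in \Phi$,
we put
\[
  T_S(x) := \{e \in V \colon e_{I_i} \in \lin \psi_i
  \text{ for } i \in S\}.
\]
We call $x$ \emph{deficient} if $\dim \Pi_S T_S(x) < |S|$ for some $S$.

\begin{lemma}
  \label{lem:deficient}
  For almost every $\pi$, no deficient point satisfies $G^\pi(x) = 0$.
\end{lemma}
\begin{proof}
  Fix $S$ and $N$. Let $E$ be the set of all $\Pi_S x$ for which $x \in \Phi$
  satisfies~\eqref{eq:hoelder} with this $N$. For $z \in E$ and $i \in S$, we
  write $\psi_i^z$ for the directional derivative. By~\eqref{eq:hoelder},
  $\psi_i^z(u)$ is a uniform limit of difference quotients on $E$ and, hence,
  continuous in $z \in E$.

  Let $z = \Pi_S x \in E$, and let $z^k \in E$ satisfy
  $\rho_k := \norm{z^k - z} \downarrow 0$ and $(z^k - z)/\rho_k \to e$. We
  divide
  \[
    f_i(z^k_{I_i} + \rho_k u) - f_i(z_{I_i})
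    = \bigl(f_i(z^k_{I_i} + \rho_k u) - f_i(z^k_{I_i})\bigr)
    + \bigl(f_i(z^k_{I_i}) - f_i(z_{I_i})\bigr)
  \]
  by $\rho_k$ and obtain
  $\psi_i^z(e_{I_i} + u) = \psi_i^z(u) + \psi_i^z(e_{I_i})$ in the limit.
  Since $e \in \Pi_S V$, this shows $e \in \Pi_S T_S(x)$.

  If this space has dimension less than $|S|$, some rational linear map $R$
  into $\R^{|S|-1}$ is injective on it. Consequently, there is an integer $M$
  with $\norm{z' - z} \le M \norm{R(z' - z)}$ for all $z' \in E$ with
  $\norm{z' - z} \le 1/M$. The points $z$ that have the same pair $(R, M)$
  and lie in a common set of diameter $1/M$ form a Lipschitz image of a
  subset of $\R^{|S|-1}$. Countably many such sets cover all points in
  question. Finally, $G^\pi(x) = 0$ determines the $|S|$ numbers
  $(t_i)_{i \in S}$ as a locally Lipschitz function of $z$ and $a$. The
  corresponding $\pi$ therefore form a null set.
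\end{proof}

At the remaining points, the equations have a block-triangular structure.
Given a partition $S_1, \dots, S_\nu$ of $[p]$, vectors
$e^1, \dots, e^p \in V$, and slopes $\sigma_i \in \R^{l_i}$, we write
\[
  E_k u := \sum_{j \in S_k} u_j e^j, \quad
  M_k(\sigma) := (\sigma_i^\top e^j_{I_i} - e^j_{r_i})_{i,j \in S_k}, \quad
  D(\sigma) := \prod_{k=1}^{\nu} \det M_k(\sigma).
\]
We call $x \in \Phi$ \emph{$N$-good} if $x + e \in \Phi$ for all $e \in V$
with $\norm{e} \le 1/N$ and if there are a partition, vectors $e^j \in V$
with $\norm{e^j} \le 1/p$, and slopes $s_i$ with $\norm{s_i} \le N$ such that
\begin{enumerate}
\item[(a)] $\Pi_{S_k} e^j = 0$ whenever $j \in S_{k'}$ with $k' > k$,
\item[(b)] $|f_i((x + E_k u)_{I_i}) - f_i(x_{I_i}) - s_i^\top (E_k u)_{I_i}|
  \le N \norm{u}^{1+1/N}$ for $i \in S_k$, $\norm{u} \le 1$,
\item[(c)] $\max_{\norm{\sigma} \le 1} |D(\sigma)| \ge 1/N$.
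\end{enumerate}
These are closed conditions on bounded data, so the $N$-good points form a
compact set.

\begin{lemma}
  \label{lem:good}
  Every non-deficient H\"older point $x$ in the relative interior of $\Phi$
  is $N$-good for all large $N$.
\end{lemma}
\begin{proof}
  We construct the blocks from the last to the first, starting with
  $S = [p]$. Put $T = T_S(x)$ and choose $S' \subseteq S$ that maximizes
  $|S'| - \dim \Pi_{S'} T$. This quantity is zero for $\emptyset$ and
  nonpositive for $S$, so we can take $S' \ne S$. Let
  $T' = T \cap \ker \Pi_{S'}$. For $S'' \subseteq S \setminus S'$, maximality
  gives
  \[
    \dim \Pi_{S''} T'
    = \dim \Pi_{S' \cup S''} T - \dim \Pi_{S'} T \ge |S''|.
  \]
  The left-hand side is the dimension of the span of the linear forms
  $e \mapsto \sigma_i^\top e_{I_i} - e_{r_i}$ on $T'$, where $i \in S''$ and
  $\sigma_i \in \R^{l_i}$. By Rado's theorem, we can choose $\sigma_i$ for
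  $i \in S \setminus S'$ such that these forms are linearly independent. We
  take $S \setminus S'$ as a block and choose vectors $e^j \in T'$ of norm at
  most $1/p$ for which its matrix is invertible at $\sigma$. Then we repeat
  the step with $S'$ in place of $S$ until $S' = \emptyset$.

  Property (a) holds by the choice of $T'$, and $D$ is not the zero
  polynomial. Property (b) follows from~\eqref{eq:hoelder} if $s_i$
  represents $\psi_i$ on $\lin \psi_i$.
\end{proof}

\subsection{Random Tilts}

Let $\pi = (a, t)$ be random, and let the pivots
$y_i = y_i(\pi) \in \R^{l_i}$ be arbitrary Borel functions of $\pi$. Fix
integers $J, \Lambda \ge 1$ and put $\delta = 2^{-\Lambda J}$. Independently
of $\pi$ and independently for each $i$, we draw a scale $j_i$ uniformly from
$\{J+1, \dots, 2J\}$ and then a tilt $d_i$ uniformly from
$[-2^{-j_i}, 2^{-j_i}]^{l_i}$. We also draw independent offsets $\tau_i$
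uniformly from $[-\delta, \delta]$. The tilted parameter is
\begin{equation}
  \label{eq:tilt}
  \pi' := (a_i + d_i,\ t_i - d_i^\top y_i + \tau_i)_{i \in [p]}.
\end{equation}

\begin{lemma}
  \label{lem:tilt}
  Suppose that $\pi$ has a density that is bounded by $M$ and supported in a
  cube of side length at most one. Then every Borel set $W$ satisfies
  \[
    \Pr(\pi' \in W) \le (C_\Lambda M |W|)^{1/2}
    \quad \text{with} \quad
    C_\Lambda := \prod_{i=1}^p (4 + 8 l_i \Lambda).
  \]
\end{lemma}

The important point is that $C_\Lambda$ depends neither on $J$ nor on the
pivots.

\begin{proof}
  Let $\varrho$ and $\varrho'$ be the densities of $\pi$ and $\pi'$. By the
  Cauchy--Schwarz inequality, it suffices to show
  $\int \varrho'^2 \le C_\Lambda M$. We condition on $d$, which only
  translates $a$, and apply Jensen's inequality. The convolution of the
  density of $\tau_i$ with itself is at most $1/(2\delta)$ and vanishes
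  outside $[-2\delta, 2\delta]$. Since the $d_i$ are independent, we get
  \begin{equation}
    \label{eq:energy}
    \int \varrho'^2 \le \iiint \varrho(a,t) \varrho(a,t')
    \prod_{i=1}^p \kappa_i\bigl(t_i - t_i',\ y_i(a,t) - y_i(a,t')\bigr)
    \,\mathrm{d}t' \,\mathrm{d}t \,\mathrm{d}a,
  \end{equation}
  where
  $\kappa_i(\theta, z) := \Pr(|\theta - d_i^\top z| \le 2\delta)/(2\delta)
  \le 1/(2\delta)$.

  Let $|\theta| \ge 4\delta$ and condition on $j_i = j$. The event in
  $\kappa_i$ is impossible unless $2^{-j} \norm{z} \ge |\theta|/(2 l_i)$. In
  that case, the density of $d_i^\top z$ is at most $2^{j}/(2\norm{z})$, so
  that this scale contributes at most $2^j/(J \norm{z})$ to $\kappa_i$. These
  bounds form a geometric progression with largest term at most
  $2 l_i/(J|\theta|)$. Hence,
  $\kappa_i(\theta, z) \le 4 l_i / (J |\theta|)$ for all $z$, and
  \[
    \int_{-1}^{1} \sup_z \kappa_i(\theta, z) \,\mathrm{d}\theta
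    \le 4 + \frac{8 l_i}{J} \ln \frac{1}{\delta} \le 4 + 8 l_i \Lambda.
  \]
  We now use $\varrho(a,t') \le M$ in~\eqref{eq:energy} and integrate over
  $t'$ first.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transversality}}

Fix a face $\Phi$, an integer $N$, an open rational box $O$, and a closed
rational box $\Gamma \subset O$. Let $U$ be the open set of all $\pi$ for
which $f^\pi$ has an enclosure with image in $O$. Let $Z$ be the set of all
$\pi \notin U$ with $\norm{\pi} \le N$ for which $G^\pi$ vanishes at an
$N$-good point in $\Gamma$. There are countably many choices of
$(\Phi, N, O, \Gamma)$, and each point of $X$ lies in the relative interior
of a face. By Lemmas~\ref{lem:deficient} and~\ref{lem:good}, it suffices to
prove that the Borel set $Z$ is null.

For $\pi \in Z$, let $x = x(\pi)$ be the lexicographically smallest $N$-good
zero in $\Gamma$. By compactness, this is a Borel function. We
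use~\eqref{eq:tilt} with the pivots $y_i = x_{I_i}$ and with
\[
  l := \sum_i l_i, \qquad \mu := 2^{-3lpJ}, \qquad
  \Lambda := 6lp(N + p),
\]
so that $\delta = \mu^{2(N+p)}$. In what follows, $C$ and all implicit
constants are independent of $J$ and of $\pi \in Z$.

We first show that $\Pr(\pi' \in U \mid \pi) \to 1$ as $J \to \infty$,
uniformly on $Z$. Take data that make $x$ an $N$-good point and put
$\sigma = s + a + d$. Then $\norm{\sigma} \le 2N + 1$, and the density of
$\sigma$ is at most $2^{2lJ}$. By (c) and~\eqref{eq:remez}, the part of this
cube on which $|D| < \mu$ has measure at most $C \mu^{1/p} = C 2^{-3lJ}$.
Thus, $|D(\sigma)| \ge \mu$ holds with probability at least $1 - C 2^{-lJ}$.
In this event, Cramer's rule gives $\norm{M_k(\sigma)^{-1}} \le C/\mu$ for
all $k$. Define
\[
  \rho_k := \mu^{2(N + p - k)}, \qquad
  \phi(u) := x + \sum_{k=1}^{\nu} \rho_k E_k u.
\]
Note that $\delta \le \rho_{k-1} = \mu^2 \rho_k$,
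$\rho_k^{1/N} \le \mu^2$, and $G^{\pi'}(x) = \tau$. For the equations in
$S_k$, later blocks have no effect by (a), and earlier blocks contribute
$O(\rho_{k-1})$ by Lipschitz continuity. Hence, (b) yields
\[
  G^{\pi'}_{S_k}(\phi(u))
  = \rho_k M_k(\sigma) u_{S_k} + O(\mu^2 \rho_k)
  \quad \text{for } u \in [-1,1]^p.
\]
For the block-diagonal matrix $H$ with blocks $(\rho_k M_k(\sigma))^{-1}$, the
left-hand side of~\eqref{eq:enclosure} is $O(\mu)$. For large $J$, the image
of $\phi$ lies in $O$ and in the relative interior of $\Phi$. Since $\Phi$ is
rational, a rational approximation of $(\phi, H)$ is an enclosure. This shows
$\pi' \in U$.

Now suppose that $|Z| > 0$. By Lebesgue's density theorem, there is a cube $Q$
of side length at most one with
$|Q \setminus Z| \le |Q \cap Z| / (4 C_\Lambda)$. Let $\pi$ be uniformly
distributed on $Q \cap Z$. Lemma~\ref{lem:tilt} gives
$\Pr(\pi' \in Q \setminus Z) \le 1/2$ for every $J$. On the other hand,
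$\pi' - \pi \to 0$ uniformly, so that $\Pr(\pi' \in Q \cap U) \to 1$. This
contradicts $U \cap Z = \emptyset$. \qed

\section{Limits of Gap-Based Termination}
\label{sec:limits}

We now show that neither the H\"older condition nor the exceptional set can be
removed from Theorem~\ref{thm:termination}, whichever solver is used.

\subsection{Continuous Differentiability Does Not Suffice}

Let $\mathcal{G}$ be the set of all $g \in C^1([-1,1]^5, \R^3)$ with
$\norm{g(x)} \le 1$, $\norm{Dg(x)} \le 1$, and
$\norm{Dg(x) - Dg(x')} \le \norm{x - x'}$ for all $x, x'$. It contains all
linear maps with coefficients in $[-1/5, 1/5]$. We consider
\begin{equation}
  \label{eq:system}
  F(x) - g(x) - t = 0, \qquad x \in [-1,1]^5,
\end{equation}
for $g \in \mathcal{G}$ and $t \in [-1,1]^3$. This is
Problem~\eqref{eq:problem} with three black boxes whose output variables are
fixed to zero. The numbers $L_i$ may be any numbers larger than the best
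Lipschitz constants of these black boxes.

\begin{proposition}
  \label{prop:construction}
  For every $\gamma > 0$, there are $F \in C^1([-1,1]^5, \R^3)$ and smooth
  maps $F^k \to F$ in $C^1$ with the following properties.
  \begin{enumerate}
  \item[(i)] The map $F - F^k$ is supported in the interiors of finitely many
    disjoint closed boxes, whose largest diameter tends to zero as
    $k \to \infty$.
  \item[(ii)] System~\eqref{eq:system} is solvable for all
    $g \in \mathcal{G}$ and $t \in [-1,1]^3$.
  \item[(iii)] For each $g \in \mathcal{G}$, the set of $t \in [-1,1]^3$ that
    are values of some $F^k - g$ has measure at most $\gamma$.
  \end{enumerate}
\end{proposition}

We defer the construction to Appendix~\ref{sec:appendix} and first draw the
conclusion.

\begin{theorem}
  \label{thm:counter}
  For every $\gamma > 0$, there is a $C^1$ map $F$ such that, for each
  $g \in \mathcal{G}$ and all $t \in [-1,1]^3$ outside a set of measure at
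  most $\gamma$, System~\eqref{eq:system} is solvable but no finite set
  proves its feasibility. Moreover, for every Borel probability distribution
  on $\mathcal{G} \subset C^1$, there is a fixed $t$ for which this happens
  with probability at least $1 - \gamma$ over $g$.
\end{theorem}
\begin{proof}
  We exclude the set in (iii) and the countably many $t$ for
  which~\eqref{eq:system} has a rational solution. Let $Y$ be a finite set of
  rational points. It has positive distance from the solution set. For large
  $k$, the boxes in (i) that meet $Y$ thus contain no solution. Let $F'$
  equal $F$ on these boxes and $F^k$ elsewhere. Then $F'$ agrees with $F$ on
  $Y$, and $F' - g - t$ has no zero. Since $F' \to F$ in $C^1$, this instance
  is admissible for large $k$. Hence, $Y$ does not prove feasibility. The
  excluded pairs $(g,t)$ form a countable union of closed sets, so the last
  claim follows from Fubini's theorem.
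\end{proof}

Since $F'$ agrees with $F$ in a neighborhood of $Y$, access to derivatives
does not help. Multiplying~\eqref{eq:system} by a constant gives the same
result for perturbations of any size.

\subsection{Undecidability}

One may still hope for a solver that succeeds whenever its evaluations contain
enough information. The next theorem excludes this.

\begin{theorem}
  \label{thm:undecidable}
  No correct solver reports a finite upper bound on all instances whose
  feasibility is proved by a finite set. This holds even for $c = 0$, $p = 2$,
  $L_1 = L_2 = 5$, and $f_1(y, \zeta) = f_2(y, \zeta) = \zeta^2 - 2$ with
  $y \in \R^2$ and $\zeta \in [1,2]$.
\end{theorem}
\begin{proof}
  A Turing machine is \emph{immortal} if it runs forever from some
  configuration, where arbitrary infinite tape contents are allowed. Hooper
  \cite{Hooper} proved that this property is undecidable. We use a standard
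  encoding; cf.\ \cite{BBKPT}. For tape symbols $a \in \{0, \dots, s-1\}$,
  the maps $\iota_a(\xi) = (\xi + 2a)/(2s)$ send $[0,1]$ to disjoint
  intervals. For a state $q \in \{0, 1, \dots\}$ and
  $\xi_1, \xi_2 \in [0,1]$, we write $\langle q, \xi_1, \xi_2 \rangle$ for
  $(2q + \xi_1, \xi_2) \in \R^2$. A transition from $(q, a)$ to $(q', a')$
  that moves right or left, respectively, is represented by the pairs
  \[
    \bigl(\langle q, \xi_1, \iota_a \xi_2 \rangle,
    \langle q', \iota_{a'} \xi_1, \xi_2 \rangle\bigr)
    \quad \text{or} \quad
    \bigl(\langle q, \iota_{a''} \xi_1, \iota_a \xi_2 \rangle,
    \langle q', \xi_1, \iota_{a''} \iota_{a'} \xi_2 \rangle\bigr)
  \]
  for all $\xi_1, \xi_2 \in [0,1]$ and all symbols $a''$. These pairs form a
  finite union $R \subset B \times B$ of rational polytopes, where $B$ is a
  box. Each run gives an $R$-chain. Conversely, we decode $\xi$ by inverting
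  the maps $\iota_a$ as long as possible and padding with zeros. This turns
  each $R$-chain into a run. By compactness, the machine is mortal if and
  only if there is an $N$ without an $R$-chain of length $N$. Mortality is
  therefore semidecidable, and immortality is not.

  Our instance has the variables $y, y' \in B$ and $\zeta, \zeta' \in [1,2]$,
  the equations $f_1(y, \zeta) = 0 = f_2(y', \zeta')$, and the constraint
  \[
    (y = y' \text{ and } \zeta' \le \zeta)
    \quad \text{or} \quad
    ((y, y') \in R \text{ and } \zeta' \ge \zeta),
  \]
  which can be modeled with binary variables.

  Suppose that there is an infinite chain $y^0, y^1, \dotsc$. Finitely many
  evaluations force $f_i'(y, 1) < 0 < f_i'(y, 2)$ on $B$ for all admissible
  $f'$ that agree with them. For such an $f'$, choose zeros $\zeta_k$ of
  $f_1'(y^k, \cdot)$ and $\zeta_k'$ of $f_2'(y^k, \cdot)$. If $f'$ gave an
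  infeasible problem, compactness of the zero sets would yield $\beta > 0$
  with $\zeta_{k+1} + \beta \le \zeta_{k+1}' < \zeta_k$ for all $k$. This is
  impossible, so the evaluations prove feasibility.

  Now suppose that there is no $R$-chain of length $N$. By compactness, the
  same holds for the closed $\beta$-neighborhood $R^\beta$ of $R$ for some
  $\beta > 0$. Let $h(y)$ be the length of a longest $R^\beta$-chain that
  starts at $y$. Mollifying $h$ with radius $\beta$ gives a smooth bounded
  function $\tilde{h}$ with $\tilde{h}(y) \ge \tilde{h}(y') + 1$ for
  $(y, y') \in R$. Given a finite set of rational points, let $\chi$ be
  smooth, equal to one near $\sqrt{2}$, and zero at their
  $\zeta$-coordinates. For small $\lambda > 0$, the functions
  \[
    f_1' = \zeta^2 - 2 - \lambda \chi(\zeta) \tilde{h}(y), \qquad
    f_2' = \zeta^2 - 2 - \lambda \chi(\zeta) (\tilde{h}(y) + 1/2)
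  \]
  are admissible, agree with $f$ on the given set, and vanish only where
  $\chi = 1$. Their zeros satisfy $\zeta' > \zeta$ if $y = y'$ and
  $\zeta' < \zeta$ if $(y, y') \in R$. Thus, no finite set proves
  feasibility.

  A solver as in the claim would hence report a finite upper bound exactly
  for the immortal machines. This would make immortality semidecidable.
\end{proof}

\section{Application to Bilevel and Gas Network Optimization}
\label{sec:applications}

We check the hypothesis of Theorem~\ref{thm:termination} for the two case
studies in \cite{GKSW}.

The bilevel model in \cite[Section~4]{GKSW} contains the constraint
$f(y) \le \varphi(x)$, where $f$ is the follower's nonconvex quadratic
objective and $\varphi$ is the optimal-value function. We treat the leader's
quadratic objective as a third black box. All three functions are
semialgebraic. Under Assumption~1 of \cite{GKSW}, the function $\varphi$ is
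Lipschitz continuous \cite[Theorem~4.2]{GKSW}. Hence, all points are H\"older
points, including the kinks of $\varphi$, and Algorithm~\ref{alg} terminates
for almost every $\pi$. The unperturbed model has no enclosure, because
lowering $\varphi$ by any positive constant makes it infeasible. In this
application, the perturbation is therefore essential for the method.

In the gas model of \cite[Section~5]{GKSW}, the outlet pressure of a pipe is
defined implicitly by the inlet pressure $p_u$ and the mass flux $\chi$. Under
Assumption~2 of \cite{GKSW}, the implicit function theorem shows that it is
locally a smooth function of $(p_u, \chi^2, \chi|\chi|)$. Thus, all points are
H\"older points again, for every network topology and with any number of
valves. Since \eqref{eq:hoelder} is preserved under composition, one may also
add friction terms $\chi |\chi|^{\alpha}$ with $\alpha > 0$, or maxima and
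minima of simulation outputs that only have H\"older continuous gradients.

\section{Conclusion}

For black-box equations, the possibility of gap-based termination depends on a
small amount of regularity. Any H\"older order of directional
differentiability is enough for almost all affine perturbations. Lipschitz
continuity is not enough, and neither is continuous differentiability.

Two questions remain open. First, Theorem~\ref{thm:termination} gives no
iteration bound, and a practical method has to replace the enumeration of
candidates by a local search. Second, our counterexample uses three functions
of five variables. We do not know whether one exists with two equations or
with univariate functions only, which is the setting of \cite{SSW19}.

\appendix
\section{Proof of Proposition~\ref{prop:construction}}
\label{sec:appendix}

The map $F^k$ is affine on many small boxes, which we call pieces. Each piece
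is refined so that solutions survive if the slope of $g$ is close to that of
the piece. For all other slopes, the values taken on the piece are at some
point squeezed into a set of small volume.

We construct the maps for $g \in (h_0/2)\mathcal{G}$ and $\norm{t} \le h_0/2$,
with $h_0$ as below, and divide by $h_0/2$ at the end. The letter $C$ and all
implicit constants are absolute, and $K_0$ is sufficiently large.

\subsection{Parameters}

The generations $k = 0, 1, \dotsc$ are grouped into stages $m = 0, 1, \dotsc$.
Stage $m$ has the parameters
\[
  K = K_m, \qquad \eta = \eta_m = K^{-120}, \qquad
  T = \lceil K^{17} \rceil,
\]
where $K_{m+1} := K_m (K_m/2)^{1/120}$. This means
$\eta_{m+1} = 2\eta_m/K_m$. With $K$ taken from the stage of generation $k$,
we define heights and widths by
\[
  h_0 := K_0^{-261}, \qquad h_{k+1} := K^{-20} h_k, \qquad
  w_k := K^{21} h_k.
\]
Then $K h_k \le w_{k+1} \le K^2 h_k = K^{-19} w_k$, also at the end of a
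stage.

Each generation has a $5 \times 3$ matrix
$U_k = u_k \unit_{j_k} \unit_{i_k}^\top$, where $\unit_j$ denotes a unit
vector. The first two generations of a stage have $u_k = 0$. After these, for
each of the 15 pairs $(i,j) \in [3] \times [5]$ and each sign, we append $2T$
generations with $(i_k, j_k) = (i,j)$ and
\[
  u_k = \pm K^{121} (\theta/T)^8, \qquad
  \theta = 1, 2, \dots, T, T-1, \dots, 0.
\]
The very last of these generations is the first one of the next stage. Two
consecutive matrices are multiples of the same $\unit_j \unit_i^\top$, and
$|u_{k+1} - u_k| \le 8K^{121}/T$. Moreover, $|u_{k+1}| \le 2^8 |u_k|$ if
$u_k \ne 0$, and $|u_{k+1}| \le 1$ if $u_k = 0$.

\subsection{Construction of the Maps}

A \emph{piece} of generation $k$ consists of a center $z \in \R^5$, an affine
map $P \colon \R^5 \to \R^3$, and a box $Q$ around $z$. The box has half-width
$w_k + 2|u_k| h_k$ in direction $j_k$ and $w_k$ in the other directions. If
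$u_k = 0$, the index $j_k$ is arbitrary. Let $Q^+$ be the box enlarged by
$w_k$ in all directions. We fix a smooth function $\chi_Q$ with values in
$[0,1]$ that is one on $Q$, vanishes outside $Q^+$, and has gradient
$O(1/w_k)$.

The pieces of the first generation of a stage are its \emph{roots}. Generation
zero has one piece, with $z = 0$ and $P = 0$. Each root is a cube with
half-width $w_k \le \eta^2$. Indeed, equality holds initially, and during a
stage $w_k$ shrinks by a factor larger than $K^{19}$, whereas $\eta^2$ shrinks
by less than $K^2$.

A piece of generation $k$ has one child for each pair $(y, S)$ of the
following kind. The vector $y$ is the center of one of the $n_k^3$ equal
subcubes of $[-h_k, h_k]^3$, where $n_k := \lceil K^{20}(1 + 20/T) \rceil$. If
the piece is a root, $S$ is any $3 \times 5$ matrix with entries in
$(\eta/K)\Z \cap [-2\eta, 2\eta]$. We call $S$ the \emph{color} of the child
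and of its descendants up to and including the next roots. A root has at most
$(5K)^{15}$ colors. For all other pieces, $S = 0$. The child is given by
\[
  z' := z + U_k y + o, \qquad P'(x) := P(x) + y + S(x - z').
\]
Here, the offsets $o$ of the children are distinct points of a grid with
spacing $7w_{k+1}$ in $\{o \colon o_{j_k} = 0,\ \norm{o} \le w_k/2\}$. This is
possible because there are $O(K^{75})$ children and at least $(K^{19}/7)^4$
grid points.

The enlarged boxes of the children have half-width at most $3w_{k+1}$ in all
directions other than $j_k$, so they are disjoint. They also lie in the
interior of $Q$. In direction $j_k$ and for $u_k \ne 0$, this follows from
$|u_k| h_k + 2^9 |u_k| h_{k+1} + 2w_{k+1} < w_k + 2|u_k| h_k$. In all other
cases, it follows from $w_k/2 + 3w_{k+1} < w_k$.

Let $Q_0$ be the first box. We put
\[
  F^0 := 2h_0 (1 - \chi_{Q_0}) \unit_1, \qquad
  F^{k+1} := F^k + \sum \chi_{Q'} (P' - P),
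\]
where the sum runs over all pieces $(z', P', Q')$ of generation $k+1$ and $P$
belongs to the parent. By induction, $F^k = P$ on each piece of generation
$k$. We have $\norm{F^{k+1} - F^k} \le 2h_k$ everywhere and, thus,
\begin{equation}
  \label{eq:tail}
  \norm{F^{k'}(x) - F^k(x)} \le 4h_k \quad \text{for } k' \ge k.
\end{equation}
On a child's box $Q'$, the derivative of $F^{k+1} - F^k$ is the matrix $S$ of
that step, which is nonzero at most once per stage. On the collar
$Q'^+ \setminus Q'$, it is $O(h_k/w_{k+1} + \eta) = O(1/K)$. A point lies in
at most one collar over all generations. Hence, the derivatives of all
increments from stage $m$ onward sum to $O(1/K_m)$ in absolute value. This
shows that $F^k$ converges in $C^1$ to a map $F$, and (i) holds.

\subsection{Basic Estimates}

We now fix $g$ and define \emph{live} roots recursively. The first root is
live. Let $(z_0, P_0)$ be a live root. The \emph{mismatch} of its color $S$ is
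\[
  M := Dg(z_0) - DP_0 - S.
\]
For the root itself, we use $S = 0$ in this formula. A color is \emph{near} if
$\norm{M} < \eta/K$ and \emph{far} otherwise. There are at most $2^{15}$ near
colors. The next roots of near color are declared live. By induction, each
live root satisfies $\norm{Dg(z_0) - DP_0} \le \eta$, because
$\eta/K + \eta^2 \le \eta_{m+1}$. In particular, $\norm{M} \le 3\eta$ for all
colors, and some color has $\norm{M} \le \eta/(2K)$.

Consider a live root or one of its descendants in the same stage. Let $k$ be
its generation, and put $\rho := g(z) - P(z)$. On the cube of the root, $Dg$
differs from $Dg(z_0)$ by at most $\eta^2$. For
$x = z + \lambda \unit_{j_k} + o \in Q$ with $o_{j_k} = 0$, we have
$|\lambda| \le 3K^{121} h_k$ and $\eta \norm{o} \le K^{-99} h_k$. Therefore,
\begin{equation}
  \label{eq:basic}
  g(x) - P(x) = \rho + \lambda M \unit_{j_k} + O(K^{-99} h_k),
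  \qquad \norm{\lambda M \unit_{j_k}} \le 9K h_k.
\end{equation}
With $D_k := I - M U_k$, the residual $\rho' = g(z') - P'(z')$ of a child is
\begin{equation}
  \label{eq:child}
  \rho' = \rho - D_k y + O(K^{-99} h_k).
\end{equation}

A stage has $60T + 1$ steps, and $n_k \le K^{20}(1 + 21/T)$. Consequently, for
a root of height $h$ and each generation $k$ up to the next roots,
\begin{equation}
  \label{eq:count}
  \text{each color has at most } C (h/h_k)^3
  \text{ pieces of generation } k.
\end{equation}

\subsection{Proof of (ii)}

We apply the above to $g + t$, which has the same live roots as $g$. We
construct a nested sequence of pieces with $\norm{D_k^{-1} \rho} \le h_k$. For
a root, $D_k = I$, so the condition holds for $k = 0$. At each root, we choose
a color with $\norm{M} \le \eta/(2K)$, so that the next root is live again.
For this color, the operator norms induced by $\norm{\cdot}$ satisfy
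\[
  \norm{M U_k}_{\mathrm{op}} \le 1/2, \qquad
  \norm{D_k^{-1}}_{\mathrm{op}} \le 2, \qquad
  \norm{D_{k+1}^{-1} D_k}_{\mathrm{op}} \le 1 + 8/T.
\]
We choose $y$ with
$\norm{D_k^{-1}\rho - y} \le h_k/n_k \le h_{k+1}/(1 + 20/T)$. Then
\eqref{eq:child} gives
\[
  \norm{D_{k+1}^{-1} \rho'}
  \le \Bigl(\frac{1 + 8/T}{1 + 20/T} + C K^{-79}\Bigr) h_{k+1}
  \le h_{k+1}.
\]
The chosen boxes shrink to a point $x$, and their residuals tend to zero.
By~\eqref{eq:tail}, we obtain $F(x) = g(x) + t$.

\subsection{Proof of (iii)}

Outside $Q_0^+$, we have $\norm{F^k - g} > h_0/2$ for all $k$. On
$Q_0^+ \setminus Q_0$, all values of $F^k - g$ lie within $O(K_0^{-99} h_0)$
of a segment of length $2h_0$. They have measure $O(h_0^3/K_0)$. For the
values on $Q_0$, we consider a live root of height $h$ and bound two
contributions.

First, let $x$ lie in a piece of some generation $k$ of this stage inside the
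root. Both $F^k(x)$ and $F^{k+1}(x)$ have the form
$P(x) + \vartheta y + O(K^{-99} h_k)$, where $\vartheta \in [0,1]$ and $y$
belongs to a child. By~\eqref{eq:basic}, the resulting values of $F^k - g$ and
$F^{k+1} - g$ for a fixed child lie within $O(K^{-99} h_k)$ of a parallelogram
with sides $O(K h_k)$ and $O(h_k)$. This set has volume $O(K^{-98} h_k^3)$.
By~\eqref{eq:count}, generation $k+1$ has $O(K^{75} (h/h_k)^3)$ pieces inside
the root. Summing over the $O(K^{17})$ generations of the stage gives a volume
of $O(K^{-6} h^3)$.

Second, let the color be far. Then $|M_{ij}| \ge K^{-121}$ for some $(i,j)$.
Hence, the stage has a generation $k$ with $(i_k, j_k) = (i,j)$ and
$|u_k - 1/M_{ij}| \le 8K^{121}/T$. For this generation,
\[
  |\det D_k| = |1 - u_k M_{ij}| \le 24 K^{-16}.
\]
Fix a piece of this color and generation. The box of each child has diameter
$O(K^{121} h_{k+1})$, and $\norm{Dg - DP'} \le 4\eta$ on it. Thus,
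$g - P' = \rho' + O(K h_{k+1})$ there. By \eqref{eq:tail}
and~\eqref{eq:child}, all values of $g - F^{k'}$ with $k' > k$ on the boxes of
the children lie within $O(K^{-19} h_k)$ of the parallelepiped
$\rho - D_k [-h_k, h_k]^3$. The parallelepiped has volume $O(K^{-16} h_k^3)$
and diameter $O(K h_k)$. Its neighborhood therefore has volume
$O(K^{-16} h_k^3)$ as well. Summing over the pieces by~\eqref{eq:count} and
over the $O(K^{15})$ colors gives $O(h^3/K)$.

Every value $F^k(x) - g(x)$ with $x \in Q_0$ is covered by these
contributions. To see this, take the last live root of generation at most $k$
that contains $x$. If $x$ lies in a root of the next stage whose generation is
at most $k$, then that root has a far color, and the second contribution
applies. Otherwise, the first one applies.

By~\eqref{eq:count} and the bound on the number of near colors, the sum of
$h^3$ over the live roots of stage $m$ is at most $C^m h_0^3$. Since
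$K_{m+1}/K_m \ge (K_0/2)^{1/120}$, the total measure is at most
\[
  C h_0^3 \sum_{m \ge 0} \frac{C^m}{K_m} = O(h_0^3/K_0).
\]
After division by $h_0/2$, this becomes $O(1/K_0)$, which is at most $\gamma$
for large $K_0$. \qed

\end{document}
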